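# The memory cost of non-uniform coding – tight bounds for decoding a scalar dynamic stimulus from continuous neural populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total firing rate of a Gaussian-tuned population does not depend on the stimulus, a linear Gaussian stimulus can be decoded exactly from a running mean and variance. Harel, Meir and Opper gave an approximate filter of the same size for non-uniform populations. We determine how far such filters can be improved by giving them more memory. We consider a scalar Ornstein–Uhlenbeck stimulus and any finite mixture of their populations that has a continuous component. Let $L=\log(1/\varepsilon)$. Coming within $\varepsilon$ of the optimal mean square error takes $\Theta(L)$ bits of memory under uniform coding, and $\Theta(L^2/\log L)$ bits in every other case. The lower bound applies to all recursive decoders, whatever computations they perform. A filter whose error is bounded uniformly in time attains it. For a single Gaussian or interval population, we also show that memory of order $L$ fails on almost all spike histories.

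## 1 Introduction

A decoder that follows a changing stimulus must summarize a growing spike history in a state of limited size. Sometimes nothing is lost by doing so. For linear dynamics and Gaussian tuning, the posterior is Gaussian under *uniform coding*, that is, when the total firing rate is independent of the stimulus (Rhodes & Snyder, 1977). Without uniform coding, the intervals between spikes also carry information, and the posterior obeys a stochastic PDE that generally has no closed-form solution (Snyder, 1972).

Harel, Meir and Opper (2018) studied non-uniform populations described by a distribution of preferred stimuli. They derived an Assumed Density Filter (ADF) for single neurons, for uniform, Gaussian and interval populations, and for finite mixtures of these. The filter stores a mean and a variance, and in their examples it typically agrees with particle filtering to within a few percent.

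This leaves open whether the remaining error is due to the Gaussian approximation, or is shared by every filter of comparable size. Classical non-existence theorems for finite-dimensional filters (e.g., Hazewinkel, Marcus, & Sussmann, 1983) do not answer this question. They concern exact filters with smooth dynamics, and do not bound the error of an approximate one.

In this work we find the order of the memory needed for a given accuracy, for a scalar stimulus. The lower bound uses the continuum of preferred stimuli in an essential way. We perturb the preferred stimuli in a burst of spikes so that a uniform-coding decoder would end the burst in exactly the same state. The perturbation nevertheless changes where the stimulus is believed to have been *during* the burst, and hence how surprising the pauses between its spikes were. A burst of about $2N$ spikes leaves $N/2$ independent traces in the posterior, each of size at least $N^{-CN}$. One further spike transfers these traces to the posterior mean.

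**Main contributions**, for a scalar Ornstein–Uhlenbeck stimulus: *(i)* A lower bound of $\exp(-C\sqrt{B\log B})$ on the excess error of every $B$-bit decoder, for every non-uniform mixture of the above populations that has a continuous component. *(ii)* A filter that matches this bound at all times, up to the constant in the exponent. Under uniform coding the optimal error is instead $\exp(-\Theta(B))$. *(iii)* A separation from uniform coding on typical spike histories, for a single Gaussian or interval population.

## 2 Problem Overview

Let $X_t$ be the stimulus, $\mathcal N_t$ the spike history up to time $t$, and $\mu_t=\mathbf E[X_t|\mathcal N_t]$ the optimal estimate.

A *$B$-bit filter* assigns to every history on $[0,t]$ a state $S_t\in\{1,\dots,2^B\}$. For all $s<t$, the state $S_t$ must be a function of $s$, $t$, $S_s$ and the spikes in $(s,t]$. The estimate $\hat X_t$ is a function of $t$ and $S_t$. We require only measurability. Thus the filter has an exact clock, sees each incoming spike with infinite precision, and may perform any computation.

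The Mean Square Error (MSE) of the filter exceeds the optimum by $\mathbf E(\hat X_t-\mu_t)^2$. We denote by $B(\varepsilon)$ the least $B$ for which some $B$-bit filter satisfies

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E(\hat X_t-\mu_t)^2\,dt\le\varepsilon .$$

Throughout, $L=\log(1/\varepsilon)$ and $\varepsilon\to0$. The positive constants $c,C$ depend only on the model unless stated otherwise, and may change from line to line.

## 3 Decoding with Limited Memory

### 3.1 State and observation model

The stimulus obeys

$$dX_t=-aX_t\,dt+dW_t,\qquad a>0, \tag{1}$$

and starts from its stationary density $\pi=\mathcal N(0,1/(2a))$. Any other positive noise amplitude reduces to this case by rescaling.

The population has finitely many components. Component $j$ has tuning precision $R_j>0$ and a measure $f_j(d\theta)$ of preferred stimuli, into which we absorb the tuning height. As in Harel et al. (2018), each $f_j$ is a positive multiple of one of the following:

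- a point mass (single neuron);
- Lebesgue measure on $\mathbb R$ (uniform population);
- a non-degenerate normal distribution (Gaussian population);
- Lebesgue measure on a bounded interval (interval population).

We call the last three *continuous*. A spike has a mark $y=(j,\theta)$. Given the stimulus path, spikes form a Poisson process with intensity $\lambda(X_t;y)f(dy)\,dt$, where $f(dy)=f_j(d\theta)$ and

$$\lambda(x;y)=\exp\left(-\tfrac12R_j(x-\theta)^2\right).$$

The total rate $r(x)=\int\lambda(x;y)f(dy)$ is a constant plus the contribution $r_0$ of the components that are not uniform. The function $r_0$ is entire, and

$$|r_0(\zeta)|\le C\exp\left(-c(\operatorname{Re}\zeta)^2+C(\operatorname{Im}\zeta)^2\right). \tag{2}$$

Uniform coding means $r_0\equiv0$. Otherwise $r_0>0$ on $\mathbb R$.

### 3.2 Exact filtering equations

For spikes $(t_i,y_i)_{i=1}^k$ in $(s,t]$, the likelihood is

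$$\Lambda_{s,t}=\prod_{i=1}^k\lambda(X_{t_i};y_i)\,\exp\Big(-\int_s^tr(X_u)\,du\Big).$$

Let $\mathbf E_p$ denote expectation over the stimulus path, with $X_s\sim p$ and the spikes held fixed. Let $p_s$ be the posterior density at time $s$. Given $\mathcal N_s$, the spikes in $(s,t]$ have density $\mathbf E_{p_s}\Lambda_{s,t}$ with respect to $\prod_i dt_i\,f(dy_i)$ on ordered times, and (Brémaud, 1981)

$$\mu_t=\mathbf E_{p_s}[X_t\Lambda_{s,t}]\,\big/\,\mathbf E_{p_s}[\Lambda_{s,t}]. \tag{3}$$

On $L^2(\pi)$, let $M_y$ be multiplication by $\lambda(\cdot\,;y)$, and let $\mathcal H=-\frac12\partial_x^2+ax\partial_x+r$, which is self-adjoint and non-negative. Let $\tau_0,\dots,\tau_k$ be the gaps between $s,t_1,\dots,t_k,t$. The Feynman–Kac formula gives

$$\mathbf E_p[g(X_t)\Lambda_{s,t}]=\langle g,P_{s,t}(p/\pi)\rangle,\qquad P_{s,t}=e^{-\tau_k\mathcal H}M_{y_k}\cdots M_{y_1}e^{-\tau_0\mathcal H}. \tag{4}$$

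### 3.3 Memory bounds

**Theorem 1.** *In the model of Section 3.1, suppose that at least one component is continuous. Then*

$$B(\varepsilon)=\begin{cases}\Theta(L)&\text{if } r \text{ is constant},\\[2pt] \Theta(L^2/\log L)&\text{otherwise.}\end{cases}$$

*More precisely, if $r$ is not constant, every $B$-bit filter with $B\ge2$ satisfies*

$$\int_{t_0}^{t_0+1}\mathbf E(\hat X_t-\mu_t)^2\,dt\ge\exp\big(-C\sqrt{B\log B}\big)\qquad\text{for all }t_0\ge1. \tag{5}$$

*Both upper bounds are attained with $\sup_t\mathbf E(\hat X_t-\mu_t)^2\le\varepsilon$. The upper bound $O(L^2/\log L)$ also holds without a continuous component.*

The order $L^2/\log L$ is set by rare bursts of spikes, which matter when the error is averaged. The next result shows that a gap remains when rare histories are disregarded.

**Theorem 2.** *In the model of Section 3.1, let the population be a single Gaussian or interval component. There is an absolute constant $c_0>0$ such that, for any filters with $B\le L^{1+c_0}$ bits,*

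$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbf P\big(|\hat X_t-\mu_t|\le\varepsilon\big)\,dt\longrightarrow0\qquad(\varepsilon\to0).$$

*Conversely, $O(L^{3/2})$ bits suffice for $\inf_t\mathbf P(|\hat X_t-\mu_t|\le\varepsilon)\to1$.*

The lower bounds are proved in Appendices A–C, and the upper bounds in Appendix D.

### 3.4 A filter with optimal memory

Let $\ell=\lceil\sqrt L\rceil$, and let $U$ be a multiple of $\ell$ of order $L$. Let $\Delta$ be a power of $1/2$ with $\log(1/\Delta)$ of order $L$. Let $d$ and $k_*$ be integers of order $\sqrt L$ and $L/\log L$, respectively.

1. At each multiple of $U$, start a new copy of the filter from the prior $\pi$, and discard it after time $2U$. The oldest live copy supplies the estimate.
2. Each copy divides time into blocks of length $\ell$. It stores the spikes of the current and previous blocks, with times and preferred stimuli rounded down to multiples of $\Delta$. If a block has more than $k_*$ spikes, or some $|\theta|>1/\Delta$, the copy outputs zero from then on.
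3. The copy represents its unnormalized posterior at the start of the current block by a function $\tilde\varphi\in L^2(\pi)$, initially $1$. At the end of the block it forms the operator $P$ of (4) from the rounded spikes. It projects $P\tilde\varphi$ onto the first $d$ left singular vectors of $P$, and stores the $d$ coefficients, rounded toward zero to multiples of $\Delta$.
4. Within a block, the copy propagates $\tilde\varphi$ through the rounded spikes and evaluates the ratio (3). It clips the result to $[-1/\varepsilon,1/\varepsilon]$, and outputs zero if the denominator vanishes.

The singular vectors need not be stored, since the spikes of the previous block determine them. The memory is therefore $O((k_*+d)L)$ bits.

### 3.5 Interpretation

Suppose numbers are stored with $O(L)$ bits each, which is the order of precision of the answer. Under uniform coding, a fixed number of them suffices. Once a Gaussian or interval sub-population is added, however weak, $\Theta(L/\log L)$ numbers are needed. Thus, at this precision, no correction of the ADF equations can remove the error, and neither can any fixed number of extra moments or mixture terms. The lower bounds also cover randomized decoders such as particle filters, by conditioning on their random seed.

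On a fixed time interval and for small $\varepsilon$, the filter of Section 3.4 simply records the spikes. Since (5) already holds on $[1,2]$, no decoder on a fixed interval $[0,T]$ with $T\ge2$ saves more than a constant factor of memory over such a recording. Compression is needed only to keep the same order of memory for all time.

### 3.6 Model limitations

The results are asymptotic for a fixed model, and the constants are not optimized. They are consistent with the good performance of the ADF at moderate accuracy. We do not treat vector stimuli or prove lower bounds for purely finite populations. The two exponents in Theorem 2 do not match.

Some restriction on the shape of the population is necessary. For $f(d\theta)=\theta^2d\theta$, which lies outside Section 3.1, the rate $r$ is quadratic, and the posterior is Gaussian despite non-uniform coding.

## 4 Comparison to Previous Work

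| Ref. | Population | Stored state | Accuracy |
|---|---|---|---|
| Rhodes & Snyder (1977) | uniform | mean and variance | exact |
| Eden & Brown (2008) | finite | mean and variance | approximate |
| Harel et al. (2018) | non-uniform | mean and variance | approximate |
| This work (scalar stimulus) | non-uniform, with a continuous component | $\Theta(L^2/\log L)$ bits, necessary and sufficient | excess MSE $\varepsilon$ |

Frey, Schmidt and Xu (2013) prove convergence of Galerkin approximations for point process observations. Qin and Wang (2026) show that particular Gaussian filters can perform badly after a long silence. These works analyze specific algorithms. The non-existence theorems of Hazewinkel et al. (1983) and Chaleyat-Maurel and Michel (1984) apply to classes of filters, but are qualitative and concern observations in white noise. We know of no earlier memory lower bound for approximate decoding of non-uniform populations. A dimension of order $L/\log L$ also arises in a different problem, the quantum simulation of Ornstein–Uhlenbeck dephasing (*Hidden memory*, 2026).

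Several tools in our proofs are standard. The contraction argument in Claim 2 follows the concave-distance method of Eberle (2016); see also Conforti (2023). Claim 3 is a Remez-type inequality, in the tradition of Brudnyi and Ganzburg (1973) and Nazarov, Sodin and Volberg (2003). Appendix D uses the singular value inequality of Horn (1950).

## A Properties of the Posterior

Let $K=\sup_{\mathbb R}|r'|/a$.

**Claim 1.** *For any fixed spikes, $\mathbf E[\Lambda_{s,t}|X_s=x]=e^{-q_s(x)+\psi_s(x)}$, where $q_s$ is a convex polynomial of degree at most two and $|\psi_s'|\le K$.*

*Proof.* Define $e^{-q_s}$ as the same expectation without the factor $e^{-\int r}$. It is a Gaussian integral, so $q_s$ has the stated form. After reweighting by the spike factors, $X$ is a diffusion with drift $-ax-q_u'(x)$ at time $u$. This drift is affine with slope at most $-a$. Two copies driven by the same noise, started at $x$ and $x'$, stay within $e^{-a(u-s)}|x-x'|$ of each other. Their integrals of $r$ therefore differ by at most $K|x-x'|$. Since $e^{\psi_s}$ is the reweighted expectation of $e^{-\int r}$, the claim follows. ∎

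**Claim 2.** *(a) Let $\mu_{s,t}$ be the conditional mean of $X_t$ given only the spikes in $(s,t]$. Then $\mathbf E(\mu_t-\mu_{s,t})^2\le Ce^{-c(t-s)}$.*

*(b) For each $\chi\in(0,1)$ there is $C=C(\chi)$ such that, for every $t_0\ge1$, with probability at least $1-\chi$ the posterior $p=p_{t_0}$ satisfies*

$$|(\log p)'(x)|\le C(1+|x|),\qquad p(x)\le Ce^{C|x|}\pi(x)\qquad\text{for all }x. \tag{6}$$

*Proof.* (a) Given $X_s$ and the spikes up to time $t$, the stimulus is a diffusion with drift $-ax-q_u'+\psi_u'$, by Doob's transform. Run two copies independently until they meet, and together afterwards. Until they meet, their distance $D$ has variance rate $2$ and drift at most $2K-aD$.

Put $\gamma=2K+1$, $D_*=2\gamma/a$, $\beta=e^{-\gamma D_*}$ and $V(D)=\beta D+1-e^{-\gamma D}$. Checking $D\le D_*$ and $D\ge D_*$ separately gives

$$V''+(2K-aD)V'\le-\gamma e^{-\gamma D}+\beta(2K-aD)\le-\beta(1+aD/2)\le-cV.$$

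Also $\beta D\le V\le(\beta+\gamma)D$. Hence $\Psi(x)=\mathbf E[X_t|X_s=x,\text{ spikes in }(s,t]]$ is $Ce^{-c(t-s)}$-Lipschitz. Both $\mu_t$ and $\mu_{s,t}$ are conditional means of $\Psi(X_s)$, so both are within $Ce^{-c(t-s)}$ of $\Psi(0)$ in $L^2$.

(b) The rate $r$ is bounded and $\mathbf E\mu_{t_0}^2\le1/(2a)$. So with probability at least $1-\chi$ there is no spike in $(t_0-c,t_0]$, and $|\mu_{t_0}|\le C$, with constants depending on $\chi$. By reversibility of (1) and Claim 1, $p\propto\mathcal N(m,v)e^{\psi}$ with $|\psi'|\le K$. Here $\mathcal N(m,v)$ is the posterior computed from the spike factors alone, so $c\le v\le1/(2a)$. The identity $\int p'=0$ gives $|\mu_{t_0}-m|\le Kv$. Thus $|m|\le C$, and (6) follows. ∎

## B Analytic Estimates

### B.1 Small values and counting

**Claim 3.** *The following hold with absolute constants, for $A>0$.*

*(a) Let $0<\varrho\le1$. Suppose $g$ is holomorphic with $|g|\le1$ on $|\zeta|<1+\varrho$, and $|g(\zeta_0)|\ge e^{-A}$ for some $|\zeta_0|\le1$. Then $\{x\in[-1,1]:|g(x)|\le e^{-u}\}$ has length at most $Ce^{-c\varrho^2u/A}$.*

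*(b) Suppose $F$ is holomorphic with $|F|\le1$ on the polydisc of radius $8$ in $\mathbb C^k$, and $|F|\ge e^{-A}$ at some point of the closed unit polydisc. Then $|F|\ge e^{-CA}$ on a subset of $[\frac12,1]^k$ of volume at least $5^{-k}/2$.*

*Proof.* (a) By the Riesz representation, $-\log|g|$ is a positive mixture of Green and Poisson kernels $k_w$ of the disc, with poles $w$. Normalize them by $k_w(\zeta_0)=1$, so that the total mass is at most $A$. The explicit kernels satisfy

$$k_w(x)\le C\varrho^{-2}\log(8/|x-w|)\qquad(-1\le x\le1).$$

Jensen's inequality gives

$$\int_{-1}^1|g|^{-c\varrho^2/A}dx\le\sup_w\int_{-1}^1(8/|x-w|)^{1/2}dx\le C.$$

Now apply Markov's inequality.

(b) Write the given point as $u+iv$ with $u,v$ real. Applying (a), with $\varrho=1$, to $F(u+\zeta v)$ gives a real point $x_*$ with $|x_*|_\infty\le2$ and $|F(x_*)|\ge e^{-CA}$.

For each $x\in[\frac58,\frac78]^k$, apply (a) to $F(x_*+\zeta(x-x_*))$. Its modulus is at least $e^{-CA}$ for at least half of the values $\zeta\in[\frac{23}{24},1]$, and the corresponding points lie in $[\frac12,1]^k$. By Fubini's theorem, one value of $\zeta$ works for at least half of the points $x$. Their images have volume at least $\frac12(23/96)^k$. ∎

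**Claim 4.** *Let $\Phi$ be a $C^2$ map from a cube in $\mathbb R^k$, of side at least $\kappa$, to a Euclidean space, with $\|D^2\Phi\|\le1$. Let $\mathcal G$ be the set where the $m$th largest singular value of $D\Phi$ is at least $\kappa$. There is a subset $\mathcal G'\supseteq\mathcal G$ of the cube with the following property. For any $2^B$ points, the fraction of $\mathcal G'$ mapped within distance $\alpha$ of one of them is at most*

$$2^Bk^k(16\alpha/\kappa^2)^m.$$

*Proof.* Tile the cube by cubes of side $\rho\in[\kappa/(4k),\kappa/(2k)]$, and let $\mathcal G'$ be the union of those that meet $\mathcal G$. In such a cube, choose a point of $\mathcal G$, and let $E$ be the span of the top $m$ right singular vectors of $D\Phi$ there. On each section of the cube parallel to $E$, the map $\Phi$ multiplies distances by at least $\kappa-\rho\sqrt k\ge\kappa/2$.

The preimage of a ball of radius $\alpha$ therefore has sections of diameter at most $4\alpha/\kappa$. Its projection on $E^\perp$ has diameter at most $\rho\sqrt k$. Its volume is thus at most $(4\alpha/\kappa)^m(\rho\sqrt k)^{k-m}$. Divide by $\rho^k$ and sum over the balls. ∎

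### B.2 Independence of the derivatives of the total rate

In this subsection $r$ is not constant, $N$ is sufficiently large, $\delta=N^{-4}$, and $x_0$ is real with $|x_0|\le C$.

**Claim 5.** *Let $G=\sum_{q=0}^{N-1}c_qr^{(q+1)}/q!$, with complex coefficients and $\max|c_q|=1$. Then $|G(\zeta)|\le Ce^{C|\zeta|^2}$. Moreover, if $|w|\le\sup_{\mathbb R}|G|$, then $|G-w|\ge N^{-CN}$ on at least half of the interval $|x-x_0|\le N^{-1/2}$.*

*Proof.* The first bound follows from (2) and Cauchy's estimate on circles of radius $2$.

For the second, write $G=bF$, where

$$F=\sum_{q=1}^Nb_qN^{-q/2}r_0^{(q)},\qquad\max|b_q|=1,\qquad b\ge N^{-N}.$$

Cauchy's estimate on circles of radius $\sqrt N$, together with $q!\le N^q$, gives

$$|F(\zeta)|\le\exp\left(CN-c(\operatorname{Re}\zeta)^2+C(\operatorname{Im}\zeta)^2\right). \tag{7}$$

The Fourier transform of $F$ satisfies

$$\widehat F(\sqrt N\zeta)=\widehat{r_0}(\sqrt N\zeta)\cdot\sum_qb_q(i\zeta)^q.$$

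Both factors are entire and bounded by $e^{CN}$ on $|\zeta|<2$. The first equals $\int r_0>0$ at the origin, and the second has modulus at least $1$ somewhere on the unit circle. By Claim 3(a), both have modulus at least $e^{-CN}$ at a common real point. Thus $\int|F|\ge e^{-CN}$.

By (7), there are then real points $x_1,x_2$ of size $O(\sqrt N)$ with $|F(x_1)|\ge e^{-CN}$ and $|F(x_2)|\le|F(x_1)|/2$. Let $h(\rho)=\log\max_{|\zeta|=\rho}|F(x_0+\zeta)-w/b|$. For a suitable $\rho_1=C\sqrt N$, we have $h(\rho_1)\ge-CN$ and $h(2\rho_1)\le CN$.

By the three circles theorem, $h$ is convex in $\log\rho$. Therefore $h(N^{-1/2})\ge-CN\log N$. Finally, apply Claim 3(a) to $e^{-CN}(F(x_0+\zeta/\sqrt N)-w/b)$. ∎

**Claim 6.** *Let $\nu$ be a probability density with $\nu(x)\ge c\sqrt N$ for $|x-x_0|\le N^{-1/2}$, and $\nu(x)\le C\sqrt Ne^{-cN(x-x_0)^2}$ everywhere. Fix $R>0$. Let $\langle\cdot\rangle_\vartheta$ be the normalized average with weight $\nu(x)e^{R\vartheta x}$, and put*

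$$\Gamma_q(\vartheta)=\big(\langle x\,r^{(q+1)}\rangle_\vartheta-\langle x\rangle_\vartheta\langle r^{(q+1)}\rangle_\vartheta\big)/q!.$$

*There are complex $\vartheta_1,\dots,\vartheta_N$ of modulus at most $\delta$ such that*

$$\big|\det[\Gamma_{l-1}(\vartheta_j)]_{j,l=1}^N\big|\ge N^{-CN^2}.$$

*Proof.* Take $G$ as in Claim 5, and let $\gamma=\max_{|\vartheta|\le\delta}|\sum c_q\Gamma_q(\vartheta)|$. We first show that $\gamma\ge N^{-CN}$.

Put $\bar G=\langle G\rangle_0$ and $V=\int\nu|G-\bar G|^2$. Claim 5 gives $\sqrt V\ge N^{-C_1N}$, where we take $C_1$ to be an integer.

On $|\vartheta|\le\delta$, the integral $\int\nu e^{R\vartheta(x-x_0)}$ is within $1/2$ of $1$, and $\partial_\vartheta\langle G\rangle_\vartheta=R\sum c_q\Gamma_q$. Hence

$$\Big|\int\nu\, e^{R\vartheta(x-x_0)}(G-\bar G)\Big|\le2R\delta\gamma\le\gamma.$$

Consider the moments $m_k=\int\nu\,(x-x_0)^k(G-\bar G)$, so that $m_0=0$. Cauchy's estimate and the Cauchy–Schwarz inequality give, respectively,

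$$|m_k|\le\gamma\,k!\,(R\delta)^{-k},\qquad |m_k|\le(Ck/N)^{k/2}\sqrt V.$$

The Taylor coefficients $g_k$ of $G$ at $x_0$ satisfy $|g_k|\le(C/k)^{k/2}$ for $k\ge1$, by the growth bound in Claim 5. Use the first moment bound for $k\le4C_1N$, and the second for larger $k$. This gives

$$V=\sum_{k\ge1}\overline{g_k}\,m_k\le\gamma N^{CN}+2(C/N)^{2C_1N}\sqrt V\le\gamma N^{CN}+V/2.$$

Thus $\gamma\ge N^{-CN}$.

Now choose the points successively. Let $d_k$ be the leading $k\times k$ minor, with $d_0=1$. As a function of $\vartheta_{k+1}$, the minor $d_{k+1}$ is a linear combination of $\Gamma_0,\dots,\Gamma_k$ whose last coefficient is $d_k$. We can therefore ensure $|d_{k+1}|\ge N^{-CN}|d_k|$ at each step. ∎

## C Derivation of the Lower Bounds

In Sections C.1–C.4, $r$ is not constant. Choose a continuous component, with precision $R$, whose density is at least $c$ on an interval $I=[\theta_*-2\omega,\theta_*+2\omega]$. Fix $t_0\ge1$ and a past for which $p=p_{t_0}$ satisfies (6). All estimates are uniform over such pasts.

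### C.1 A family of bursts

Let $N$ be large and even, and let $2N+2\le n\le2N+5$. We consider histories with exactly $n$ spikes in $(t_0,t]$, all from the chosen component, where

$$t=t_0+z^2,\qquad t_i=t_0+z^2\sigma_i,\qquad\frac{2i-1}{2n}<\sigma_i<\frac{2i}{2n}.$$

For $l=1,\dots,N$, let $e_l$ be the continuous function that equals $1$ at $t_{2l}$, vanishes outside $(t_{2l-1},t_{2l+1})$, and solves $\ddot e=a^2e$ between these three times. For $\eta\in\mathbb R^N$ put $\eta(u)=\sum_l\eta_le_l(u)$, and let $J_i$ be the jump of its derivative at $t_i$.

Set $b_i=\theta_*$ for $i\in\{2,4,\dots,2N,n\}$, and let the other $b_i$ range over $[\theta_*-\omega,\theta_*+\omega]$. The preferred stimuli of the spikes are

$$\theta_i=b_i+\eta(t_i)-J_i/R\quad(i<n),\qquad\theta_n=\theta_*+\vartheta. \tag{8}$$

We call the last spike the *probe*. With $\delta=N^{-4}$, the remaining parameters range over

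$$z,\vartheta\in[\delta/2,\delta],\qquad\eta_l\in[\delta^3/2,\delta^3]. \tag{9}$$

Then $|J_i|\le CN\delta$, so all the $\theta_i$ lie in $I$.

**Claim 7.** *For these histories, $\mu_t=\mu(z,\eta,\vartheta):=\mathbf E_p[X_tQ]/\mathbf E_p[Q]$, where*

$$Q=\exp\Big(-\frac R2\sum_{i=1}^n(X_{t_i}-b_i)^2+R\vartheta X_{t_n}-\int_{t_0}^tr\big(X_u+\eta(u)\big)\,du\Big).$$

*Proof.* In (3), shift the path $X$ to $X+\eta$. By the Cameron–Martin theorem, this introduces a factor proportional to $\exp(-\int(\dot\eta+a\eta)\,dW)$. Substitute $dW=dX+aX\,du$ and integrate by parts. Since $\ddot\eta=a^2\eta$ between spikes, the factor equals $\exp(\sum_iJ_iX_{t_i})$.

For $i<n$, the coefficient of $X_{t_i}$ in the combined exponent is $R(\theta_i-\eta(t_i))+J_i=Rb_i$. The shift vanishes at $t_0$, $t_n$ and $t$, and all constant factors cancel in the ratio. ∎

Note that $\eta$ now enters only through $r$. Under uniform coding it would have no effect.

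### C.2 Sensitivity of the posterior mean

Fix the $\sigma_i$ and $b_i$. Let $\xi\sim p$, and let $\tilde W$ be an independent standard Wiener process. We may represent $X_{t_0+z^2\sigma}$ as

$$Y_\sigma=e^{-az^2\sigma}\xi+z\tilde W_\sigma-az^3\int_0^\sigma e^{-az^2(\sigma-s)}\tilde W_s\,ds.$$

Define $\tilde\mu$ by restricting both expectations in Claim 7 to the event $\{|\xi|\le N,\ \sup_{[0,1]}|\tilde W|\le N\}$. By (6), the complement has probability at most $Ce^{-cN^2}$. In the range (9), $Q$ and $\partial_{\eta_l}Q$ are bounded by $C$, and both denominators are at least $e^{-CN}$. Consequently,

$$|\mu-\tilde\mu|+|\nabla_\eta(\mu-\tilde\mu)|\le e^{-cN^2}. \tag{10}$$

Now let $z,\eta_l,\vartheta$ be complex, of modulus less than $9\delta$. In the variable $\sigma$, each side of $e_l$ has the form $\sinh(az^2s)/\sinh(az^2s')$ with $0\le s\le s'\le1$. It is holomorphic in $z$, bounded by $2$, and linear in $\sigma$ at $z=0$. On the restricted event, $|Y_\sigma-\xi|\le CN\delta$. It follows that

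$$Q=\exp\Big(-\frac R2\sum_i(\xi-b_i)^2+O(N^3\delta)\Big),\qquad N^3\delta=1/N.$$

So the denominator of $\tilde\mu$ does not vanish, and $\tilde\mu$ is holomorphic on this polydisc.

Differentiation gives $\partial_{\eta_l}\tilde\mu=-z^2A_l(z,\eta,\vartheta)$. Here $A_l$ is the covariance, under the normalized restricted weight $Q$, of

$$Y_1\qquad\text{and}\qquad\int_0^1e_l\;r'(Y_\sigma+\eta_le_l)\,d\sigma.$$

In particular, $A_l$ is holomorphic and $|A_l|\le CN$.

At $z=0$ we have $Y_\sigma\equiv\xi$, and the weight of $\xi$ is proportional to $\nu(\xi)e^{R\vartheta\xi}$, where

$$\nu(\xi)\propto p(\xi)\,e^{-nR(\xi-x_0)^2/2}\,\mathbf 1\{|\xi|\le N\},\qquad x_0=\frac1n\sum_ib_i.$$

By (6), $\nu$ satisfies the hypotheses of Claim 6. Expanding $r'$ and using $\int e_l^{q+1}d\sigma=w_l/(q+2)$, where $w_l=\sigma_{2l+1}-\sigma_{2l-1}\ge1/n$, we find

$$A_l(0,\eta,\vartheta)=w_l\sum_{q\ge0}\frac{\Gamma_q(\vartheta)}{q+2}\,\eta_l^q.$$

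Consider $N$ alternative probes, and the determinant

$$\mathcal D(z,\eta,\vartheta_1,\dots,\vartheta_N)=\det[A_l(z,\eta,\vartheta_j)]_{j,l=1}^N.$$

It is bounded by $N^{CN}$. At $z=0$, its Taylor coefficient of $\prod_l\eta_l^{l-1}$ is

$$\det[\Gamma_{l-1}(\vartheta_j)]\;\prod_l\frac{w_l}{l+1}.$$

By Claim 6 and Cauchy's estimate, $|\mathcal D|\ge N^{-CN^2}$ at some point with $z=0$, $|\eta_l|=\delta^3$ and $|\vartheta_j|\le\delta$.

Apply Claim 3(b) to $N^{-CN}\mathcal D$ in the $2N+1$ variables $z/\delta$, $\eta_l/\delta^3$ and $\vartheta_j/\delta$. Let $\mathcal B$ be the real box in which $z$, $\eta$ and all the $\vartheta_j$ obey (9). We obtain $|\mathcal D|\ge N^{-CN^2}$ on a subset $\mathcal B_0\subset\mathcal B$ of relative volume at least $e^{-CN}$.

For fixed $z,\vartheta_1,\dots,\vartheta_N$, define

$$\Phi(\eta)=\big(\tilde\mu(z,\eta,\vartheta_j)\big)_{j=1}^N.$$

On $\mathcal B$, its first and second partial derivatives are $O(N\delta^2)$ and $O(N\delta)$. Hence $\|D\Phi\|\le1$ and $\|D^2\Phi\|\le1$. On $\mathcal B_0$, we have $|\det D\Phi|=z^{2N}|\mathcal D|\ge N^{-CN^2}$. As all singular values are at most $1$, it follows that

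$$\text{on }\mathcal B_0,\ \text{at least }N/2\text{ singular values of }D\Phi\text{ are at least }\kappa:=N^{-C_2N}, \tag{11}$$

for some constant $C_2\ge1$.

### C.3 Proof of (5)

Take $n=2N+2$, and suppose that $2^B\le\frac12N^{N^2/2}$. Fix $\sigma$, $b$, $z$ and $\vartheta_1,\dots,\vartheta_N$. The filter's $N$ estimates at time $t$, one for each alternative probe, depend on $\eta$ only through $S_{t_{n-1}}$. So the vector of estimates takes at most $2^B$ values as $\eta$ varies.

Apply Claim 4 with $k=N$, $m=N/2$ and $\alpha=\kappa^3/(16N^2)$. The fraction in that claim is at most $2^B\kappa^{N/2}\le1/2$. By (10) and (11), the vector of estimates is therefore at distance at least $\alpha/2$ from the vector of posterior means, on a subset of $\mathcal B$ with at least half the volume of $\mathcal B_0$.

Averaging the squared distance over $\mathcal B$ and dividing by $N$ shows that the average of $(\hat X_t-\mu_t)^2$ over the range (9) is at least $N^{-CN}$. This holds for every choice of $\sigma$ and $b$.

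It remains to bound the probability of these histories. Their conditional density with respect to $\prod dt_i\,d\theta_i$ is at least $c^n\mathbf E_p\Lambda_{t_0,t}\ge e^{-CN}$. The change of variables $(z,\sigma)\mapsto(t,t_1,\dots,t_n)$ has Jacobian $2z^{2n+1}$. For fixed times, (8) is an affine triangular map from $\eta$, $\vartheta$ and the free $b_i$ to $(\theta_1,\dots,\theta_n)$. Its diagonal entries are at least $1$, because $\dot e_l$ jumps downward at $t_{2l}$. Finally, the whole parameter range has volume at least $N^{-CN}$.

Taking $\chi=1/2$ in Claim 2(b) and averaging over the past, we conclude that

$$\int_{t_0}^{t_0+1}\mathbf E(\hat X_t-\mu_t)^2\,dt\ge N^{-CN}.$$

We may choose an admissible $N\le C\sqrt{B/\log B}$. This proves (5), and hence $B(\varepsilon)\ge cL^2/\log L$. ∎

### C.4 Typical histories

We prove the lower bound in Theorem 2 by analytic continuation from one burst. Fix $\chi$ in Claim 2(b), and let $T$ be large. Below, $T^{O(1)}$ denotes a power of $T$ with an absolute exponent. Constants depending on the model or on $\chi$ are absorbed by taking $T$ large.

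Let $t\in[t_0+T,t_0+T+1]$, and let $n$ be the number of spikes in $(t_0,t]$. With unconditional probability $1-o(1)$, uniformly in $t_0$ and $t$,

$$\sqrt T\le n\le T^2,\qquad|\theta_i|\le T,\qquad T^{-20}\le\tau_i\le2T\quad\text{for all }i. \tag{12}$$

These statements follow, respectively, from the ergodic theorem, the tail of $f$, and the boundedness of $r$.

Fix such an $n$ and a past satisfying (6). Take the even $N$ with $2N+2\le n\le2N+5$, and put $m=N/2$. Treat the $n+1$ gaps, the first $n-1$ marks, and $m$ alternative values of the last mark as coordinates in the box

$$\mathcal K=[T^{-20},2T]^{n+1}\times[-T,T]^{n-1+m}.$$

Write $\mu^{(j)}$ and $Z_j$ for the ratio (3) and its denominator under the $j$th alternative.

Choose a burst in $\mathcal B_0$, with each $\sigma_i$ at the midpoint of its range. The map (8) satisfies $\|\partial\theta/\partial\eta\|\le N^{C}$. By (10) and (11), the derivative of the $N$ posterior means with respect to the first $n-1$ marks therefore has $m$ singular values at least $N^{-CN}$. By the Cauchy–Binet formula, it has an $m\times m$ minor of modulus at least $N^{-CN^2}$. Keep the $m$ probes of this minor, and let $\mathcal I$ index its $m$ marks. Then

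$$F=\det\big[Z_j^2\,\partial\mu^{(j)}/\partial\theta_i\big]_{j\le m,\ i\in\mathcal I}$$

satisfies $|F(x_*)|\ge e^{-T^{O(1)}}$ at a point $x_*\in\mathcal K$.

The factors $Z_j^2$ clear the denominators. By (4) and (6), $F$ is thus holomorphic, with $|F|\le e^{T^{O(1)}}$, whenever all gaps have positive real part and all marks have modulus less than $4T$.

Parametrize any segment from $x_*$ to the boundary of $\mathcal K$ by $[-1,1]$. Claim 3(a) applies on it with $\varrho=T^{-22}$. In polar coordinates about $x_*$, the relative volume of a subset of $\mathcal K$ is at most $\dim\mathcal K$ times its largest relative length on such a segment. Hence $|F|\ge e^{-T^{O(1)}}$ outside a subset of $\mathcal K$ of volume at most $e^{-T^{10}}$.

On $\mathcal K$ we have $Z_j\le1$, and Jensen's inequality gives $Z_j\ge e^{-T^{O(1)}}$. The first two derivatives of $\mu^{(j)}$ in the marks are therefore at most $e^{T^{O(1)}}$. Outside the exceptional subset, all singular values of $[\partial\mu^{(j)}/\partial\theta_i]_{j\le m,\,i\in\mathcal I}$ are then at least $e^{-T^{O(1)}}$.

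Rescale $(\mu^{(j)})_j$ by a factor $e^{-T^{O(1)}}$, and apply Claim 4 with $k=m$ in the marks indexed by $\mathcal I$, holding the other coordinates fixed. The subset of $\mathcal K$ where all $m$ estimates have error at most $\varepsilon$ has volume at most

$$e^{-T^{10}}+2^B\big(\varepsilon e^{T^{O(1)}}\big)^m.$$

This volume is the integral, over the gaps and the first $n-1$ marks, of the $m$th power of the length of the set of successful last marks. The density of the spike history is at most $C^n$, and $\sqrt T/5\le m\le T^2$. Apply Hölder's inequality, sum over $n$, and add the probabilities that (6) or (12) fails. We obtain

$$\int_{t_0+T}^{t_0+T+1}\mathbf P\big(|\hat X_t-\mu_t|\le\varepsilon\big)\,dt\le\chi+o(1)+e^{T^3}\Big(e^{-T^8}+2^{5B/\sqrt T}\varepsilon\,e^{T^{O(1)}}\Big).$$

Take $T=L^{3c_0}$, with $c_0$ small enough that the terms $T^{O(1)}$ and $T^3$ are $o(L)$. If $B\le L^{1+c_0}$, then also $B/\sqrt T=o(L)$, so the right side tends to $\chi$, uniformly in $t_0$. Since $\chi$ is arbitrary, the result follows. ∎

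### C.5 Uniform coding

If $r$ is constant, all components are uniform. The spike times and component labels are then independent of $X$, and each $\theta_i$ equals $X_{t_i}$ plus independent Gaussian noise.

For $t\ge1$, there is a spike in $(t-1,t]$ with probability at least $c$. On this event, $\mu_t$ is Gaussian with variance at least $c$, conditionally on the times and labels. The estimate $\hat X_t$ has at most $2^B$ possible values, so $\mathbf E(\hat X_t-\mu_t)^2\ge c\,4^{-B}$. Thus $B(\varepsilon)\ge cL$. ∎

## D Accuracy of the Filter

By Claim 2(a), we may choose $U$ of order $L$ so that restarting changes the posterior mean by at most $\varepsilon^3$ in mean square. By stationarity, it suffices to analyze the copy started at time $0$, at a fixed time $t\le2U$.

### D.1 A likely event

Let $g(\theta)=e\,(1+|\theta|)$. Each of the four population types satisfies $\int g\,\lambda(x;y)f(dy)\le C(1+|x|)$. The exponential formula for Poisson processes gives

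$$\mathbf E\prod_{t_i\le t}g(\theta_i)\le\mathbf E\exp\Big(C\int_0^t(1+|X_u|)\,du\Big)\le e^{CL}.$$

For the last step, note that the covariance operator of $X$ on $[0,t]$ has norm at most $a^{-2}$ and trace $t/(2a)$. Hence $\mathbf E\exp(\frac{a^2}4\int_0^tX^2)\le e^{at/4}$.

Consider the events

$$\prod_{t_i\le t}g(\theta_i)\le e^{C_3L},\qquad\mathbf E_\pi\Lambda_{0,t}\ge e^{-C_4L},\qquad|\mu_t|\le1/\varepsilon. \tag{13}$$

For large $C_3$, the first fails with probability at most $\varepsilon^4$. It implies that there are at most $C_3L$ spikes, all with $|\theta_i|\le e^{C_3L}$. Under the reference measure $\prod dt_i\,f(dy_i)$, the histories satisfying it have mass at most

$$e^{2C_3L}\exp\Big(t\int g^{-2}\,df\Big)\le e^{CL}.$$

Since $\mathbf E_\pi\Lambda_{0,t}$ is the density of the history, for large $C_4$ the second event excludes further probability at most $\varepsilon^4$. The third fails with probability at most $C\varepsilon^4$, as $\mathbf E\mu_t^4\le C$.

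The rate $r$ is bounded, so the probability that some block has more than $k_*$ spikes is at most

$$C\sqrt L\,(C\ell/k_*)^{k_*}. \tag{14}$$

This is at most $\varepsilon^4$ when $k_*$ is a large multiple of $L/\log L$.

### D.2 Rounding and compression

The tuning functions are Lipschitz and bounded by $1$, and $\mathbf E(X_u-X_{u'})^2\le|u-u'|$. Rounding $k$ spikes therefore changes the numerator and denominator of (3) by at most $Ck\sqrt\Delta$.

Write $s_0\ge s_1\ge\cdots$ for singular values. The inequality of Horn (1950) states that compact operators $P_1,P_2$ satisfy

$$\prod_{i=0}^ds_i(P_1P_2)\le\prod_{i=0}^ds_i(P_1)\,s_i(P_2).$$

Without $r$, the eigenvalues of $\mathcal H$ are $0,a,2a,\dots$. Since $r\ge0$, the min–max principle gives $s_i(e^{-\tau\mathcal H})\le e^{-a\tau i}$. Multiplying by the contraction $M_y$ cannot increase singular values. The operator $P$ of any block thus satisfies

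$$s_d(P)^{d+1}\le e^{-a\ell d(d+1)/2},\qquad\text{so that}\qquad s_d(P)\le e^{-a\ell d/2}.$$

The stored function always has norm at most $1$. Each compression therefore adds an error of at most $e^{-a\ell d/2}+\sqrt d\,\Delta$ in $L^2(\pi)$. Later blocks do not amplify this error, since their operators are contractions. On (13), and when no block overflows, the total error in the numerator and denominator is at most

$$CL\sqrt\Delta+C\sqrt L\,\big(e^{-a\ell d/2}+\sqrt d\,\Delta\big).$$

Choose $\log(1/\Delta)$ and $\ell d$ to be sufficiently large multiples of $L$. Then (13) gives $|\hat X_t-\mu_t|\le\varepsilon/2$.

The remaining event has probability $O(\varepsilon^4)$. Since $|\hat X_t|\le1/\varepsilon$ and $\mathbf E\mu_t^4\le C$, it contributes $O(\varepsilon^2)$ to the excess MSE. Together with the restart error, this gives excess MSE at most $\varepsilon$ at all times, using $O(L^2/\log L)$ bits.

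For Theorem 2, take $k_*$ to be a large multiple of $\sqrt L$ instead. Then (14) still tends to zero, and the restart error exceeds $\varepsilon/2$ with probability at most $4\varepsilon$. The memory is $O(L^{3/2})$ bits. ∎

### D.3 Uniform coding

Use the same restarts, but store only the time of the last spike and the Gaussian posterior parameters $(m,v)$ at that time, rounded toward zero to multiples of $\Delta$. As before, output zero after a mark with $|\theta|>1/\Delta$. The exact updates over a gap $\tau$ and at a spike are

$$(m,v)\mapsto\Big(e^{-a\tau}m,\ e^{-2a\tau}v+\frac{1-e^{-2a\tau}}{2a}\Big),\qquad(m,v)\mapsto\Big(\frac{m+R_jv\theta}{1+R_jv},\ \frac v{1+R_jv}\Big).$$

The new variance does not depend on $m$, and is $1$-Lipschitz in each of $v$ and $\tau$. The new mean is $1$-Lipschitz in $m$. On the first event in (13), it is also $Ce^{C_3L}$-Lipschitz in $(v,\tau)$. After at most $C_3L$ spikes, the accumulated error is therefore at most $CL^2e^{C_3L}\Delta$.

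Taking $\log(1/\Delta)$ to be a large multiple of $L$, and clipping as before, gives excess MSE at most $\varepsilon$ with $O(L)$ bits. This completes the proof of Theorem 1. ∎
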